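\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumptionalt}{Assumption}
\newenvironment{assumptionp}[1]
 {\renewcommand{\theassumptionalt}{#1}\assumptionalt}{\endassumptionalt}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\intr}{int}
\newcommand{\md}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}

\title{Necessary and sufficient conditions for uniform-in-time convergence of Persistent Contrastive Divergence}
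\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the Langevin formulation of persistent contrastive divergence (PCD) admits uniform-in-time bounds, for energies that are linear in $d_\theta$ parameters on a compact manifold of dimension $d_x$. Under a mild non-degeneracy condition, PCD is stable for all data and all choices of feature basis if and only if the model is \emph{tight}: no linear combination of the features has a non-global local maximum. Tight models are stable at every time-scale ratio and, for small ratios, satisfy a uniform-in-time error bound around the maximum likelihood estimate, without log-concavity. They have at most $d_x(d_x+3)/2$ parameters, as many as a Gaussian, and this bound is attained.

For expressive models no choice of basis helps. If $d_x\geq2$ and the features reproduce all Taylor polynomials of degree eight at a single point (degree four if $d_x\geq4$), then in every basis there is an open set of data for which the parameter diverges almost surely. This happens from every initial condition, for all large particle numbers, and however widely the time scales are separated.
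\end{abstract}

\section{Introduction}

Energy-based models (EBMs) describe a density $p_\theta=e^{-E(\theta,\cdot)}/Z_\theta$ without reference to its normalising constant. Maximum likelihood estimation (MLE) for such a model requires expectations under $p_\theta$. Persistent contrastive divergence (PCD), due to Younes \cite{Younes88} and Tieleman \cite{Tieleman}, estimates them with $N$ Markov chains that keep running while $\theta$ is updated. Since training runs are long, one wants guarantees that do not deteriorate with time.

Valsecchi Oliva, Akyildiz and Duncan \cite{VAD} obtain such guarantees by writing PCD as a slow--fast system of stochastic differential equations (SDEs) with time-scale ratio $\varepsilon$, and applying the uniform-in-time (UiT) averaging method of \cite{Crisan}. They assume that the energy is strongly convex in $x$, uniformly in $\theta$. For an energy that is linear in $\theta$, this forces the features to be affine in $x$. They also assume that the joint process has bounded moments and an invariant measure. Their experiments suggest stability well outside these hypotheses, and they leave open how far the theory extends.

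Other analyses confine the parameter to a compact set \cite{SOUL}, truncate it \cite{AMP}, use convexity in $x$ \cite{Chamon}, or take step sizes $c/k$ with $c$ small \cite{Younes88}. General sufficient conditions for stability are given in \cite{ATV}. In the opposite direction, Younes \cite{Younes99} pointed out that stochastic approximation can diverge with positive probability if the chain freezes as the parameter grows; see also \cite{Suleymanoglu} for Boltzmann machines. To our knowledge, there is no description of which models are stable and which are not.

We give such a description for energies that are linear in the parameter, a class which includes neural EBMs with fixed hidden layers. Our contributions are the following.
\begin{itemize}
\item We attach to each model an explicit convex set, its \emph{core}. If the data mean of the features is interior to the core, then PCD has bounded exponential moments for every $\varepsilon$ and $N$, and satisfies a UiT error bound for small $\varepsilon$, with constants independent of $N$ (Theorem~\ref{thm:stable}). Neither convexity in $x$ nor joint stability is assumed.
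\item Under a mild non-degeneracy condition, for data outside the core PCD diverges almost surely in some basis, for every $\varepsilon$ and $N$. The models that are always stable are therefore exactly the tight ones (Theorem~\ref{thm:class}). Beyond $d_x(d_x+3)/2$ parameters, almost every data mean is unstable in some basis (Theorem~\ref{thm:barrier}).
\item In dimension at least two, every smooth model that is sufficiently expressive near one point diverges almost surely in \emph{every} basis, for an open set of data (Theorem~\ref{thm:expressive}). On a surface, $44$ random $\tanh$ features suffice. For these models the joint stability assumed in \cite{VAD} fails, and so does UiT averaging itself.
\end{itemize}

Several ingredients come from elsewhere. The inequality defining the core is a second-order analogue of the condition under which herding has bounded weights \cite{Welling,Gelfand}. Poisson correctors are classical \cite{PV}, and Lyapunov functions near the saddles of a fixed potential appear in \cite{MS,LE}. Our notion of tightness is essentially the two-piece property of differential geometry, and the count $d_x(d_x+3)/2$ is Kuiper's \cite{Kuiper,CR}.

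Section~\ref{sec:background} fixes the setting, and Sec.~\ref{sec:main} presents the results and assumptions. Sections~\ref{sec:poisson} and \ref{sec:error} prove stability, and Sec.~\ref{sec:divergence} gives a criterion for divergence. These are combined in Sec.~\ref{sec:class}, and Sec.~\ref{sec:expressive} treats expressive models.

\section{Background and preliminary results}\label{sec:background}

Let $\X$ be a compact connected Riemannian manifold without boundary, of dimension $d_x\geq1$. We consider
\[
E(\theta,x)=U(x)-\langle\theta,T(x)\rangle,\qquad \theta\in\R^{d_\theta},
\]
with a base energy $U$ and features $T:\X\to\R^{d_\theta}$, no non-trivial combination of which is constant. Observations $y_1,\dots,y_M$ enter only through their mean $m=M^{-1}\sum_jT(y_j)$. This lies in the convex hull $\cC$ of $T(\X)$, and such empirical means are dense in $\cC$. Up to a constant, the negative log-likelihood and its derivatives are
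\[
V(\theta)=\log Z_\theta-\langle\theta,m\rangle,\qquad
\nabla V(\theta)=p_\theta(T)-m,\qquad
\nabla^2V(\theta)=\Cov_{p_\theta}(T)\succ0 .
\]
The map $\theta\mapsto p_\theta(T)$ is a homeomorphism from $\R^{d_\theta}$ onto $\intr\cC$ \cite[Chapter~3]{Brown}. Hence the MLE $\theta_\star$ exists exactly when $m\in\intr\cC$, and it is then unique.

For $z=(x^1,\dots,x^N)$ write $\overline T(z)=N^{-1}\sum_iT(x^i)$. We study the multiscale system
\begin{equation}\label{eq:sde}
\begin{aligned}
\md\theta_t&=H\bigl(m-\overline T(Z_t)\bigr)\md t+\sqrt{2\tau}\,H^{1/2}\md W^0_t,\\
\md X^i_t&=-\frac1\varepsilon\nabla_xE(\theta_t,X^i_t)\,\md t+\sqrt{\frac2\varepsilon}\,\md W^i_t,\qquad i=1,\dots,N,
\end{aligned}
\end{equation}
where $Z_t=(X^1_t,\dots,X^N_t)$, $\varepsilon>0$, $\tau\in[0,1]$, and $H$ is a symmetric positive definite matrix. The noises are independent, and the second line denotes the Langevin diffusion on $\X$. The choice $H=I$, $\tau=1/N$ gives the system of \cite{VAD}, while $\tau=0$ gives PCD without added noise. The drift of $\theta$ is bounded, so \eqref{eq:sde} defines a non-explosive Feller process.

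Replacing $\overline T(Z_t)$ by $p_{\theta_t}(T)$ gives the averaged process $\theta^{\mathrm{av}}_t$. Whenever the MLE exists, this process converges in law, to the measure proportional to $e^{-V/\tau}$ if $\tau>0$ and to $\delta_{\theta_\star}$ if $\tau=0$. Any instability of \eqref{eq:sde} is therefore caused by persistence.

\begin{remark}\label{rem:basis}
The matrix $H$ records the choice of basis for the features. The substitution $(\theta,T,m)\mapsto(H^{-1/2}\theta,H^{1/2}T,H^{1/2}m)$ leaves the statistical model unchanged and turns \eqref{eq:sde} into the same system with $H=I$. All definitions and assumptions below respect this substitution, so we take $H=I$ in proofs where $H$ is fixed.
\end{remark}

The next example shows both kinds of behaviour with a single parameter.

\begin{example}
Let $\X$ be the circle and $T(x)=\cos x+\cos2x$, so that $\cC=[-9/8,2]$. Both local minima of $T$ are global, but $T$ has a second local maximum at $\pi$, where $T(\pi)=0$. Suppose that $\theta$ is large and the particles are near $\pi$. Then $\theta$ moves at speed about $m$. If $m<0$, the well becomes shallower and releases the particles. If $m>0$, its depth grows linearly in time, the escape rate is integrable, and the particles may never leave. Theorems~\ref{thm:stable} and \ref{thm:diverge} show that, for every $\varepsilon$ and $N$, the system is stable for $m\in(-9/8,0)$ and diverges almost surely for $m\in(0,2)$.
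\end{example}

\subsection{Notation}
For $e\in\R^{d_\theta}$ set $f_e=\langle e,T\rangle$. We call $x$ a \emph{peak} of a function $f$ if $\nabla f(x)=0$ and $\nabla^2f(x)\prec0$, and a \emph{weak peak} if $\nabla f(x)=0$ and $\nabla^2f(x)\preceq0$. A bar denotes an average over the particles, or over all $N^2$ ordered pairs for a function of two particles. For $H=I$, the frozen and joint generators are
\[
\G^\theta_x=\Delta_x+\langle\nabla f_\theta-\nabla U,\nabla_x\rangle,\qquad
\G_\varepsilon=\langle m-\overline T,\nabla_\theta\rangle+\tau\Delta_\theta+\frac1\varepsilon\sum_{i=1}^N\G^\theta_{x^i}.
\]
The constant $C$ may change from line to line.

\section{Main results}\label{sec:main}

When $\|\theta\|$ is large, the particles gather at local maxima of $f_\theta$, and $\|\theta\|$ decreases if $f_\theta$ is larger there than it is on average over the data. This suggests the following three notions.

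\begin{definition}
The \emph{core} of the model is the closed convex set
\[
\cK=\bigl\{m\in\R^{d_\theta}:\ \langle e,m\rangle\leq f_e(x)\text{ for every $e$ and every weak peak $x$ of $f_e$}\bigr\}.
\]
The model is \emph{tight} if every local maximum of every $f_e$ is global. A \emph{trap} of size $N$ for $(m,H)$ is a tuple $(x_1,\dots,x_N)$, with repetitions allowed, in which each $x_i$ is a peak of $f_e$ for
\begin{equation}\label{eq:trap}
e=H\Bigl(m-\frac1N\sum_{i=1}^NT(x_i)\Bigr).
\end{equation}
\end{definition}

Global maxima are weak peaks, so $\cK\subset\cC$. None of these notions involves $U$, $\varepsilon$ or $\tau$.

\medskip
\noindent\textbf{Informal main result.}
If $m\in\intr\cK$, then \eqref{eq:sde} is stable for all $H,\varepsilon,N,\tau$, and for small $\varepsilon$,
\[
\mathbb E\|\theta_t-\theta_\star\|^2\lesssim e^{-\rho t}+\tau+\frac\varepsilon N+\varepsilon^2\qquad\text{for all }t\geq0.
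\]
If there is a trap, then $\|\theta_t\|\to\infty$ almost surely, for all $\varepsilon$ and $\tau$. Under Assumption~\ref{ass:peak}, every $m\notin\cK$ has a trap for some $H$, and $\cK=\cC$ exactly when the model is tight, which forces $d_\theta\leq d_x(d_x+3)/2$. Under Assumption~\ref{ass:jet} with $D=8$ and $d_x\geq2$, every $H$ has traps for an open set of $m$.

\subsection{Assumptions}
The first assumption is in force throughout. The other two are used only where stated.

\begin{assumptionp}{$(A_0)$}\label{ass:basic}
The functions $U$ and $T$ are smooth, and $f_e$ is non-constant for every $e\neq0$.
\end{assumptionp}

\begin{assumptionp}{$(A_{\mathrm{peak}})$}\label{ass:peak}
Every point of $\X$ is a peak of some $f_e$.
\end{assumptionp}

This says that the model can place a mode anywhere. It holds whenever $T$ is an immersion of constant norm, because then $f_{T(x)}(y)=\|T(x)\|^2-\frac12\|T(y)-T(x)\|^2$. It remains true when further features are added.

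\begin{assumptionp}{$(A_D)$}\label{ass:jet}
At some point of $\X$, the derivatives $\partial^\beta T$ with $1\leq|\beta|\leq D$, taken in a chart, are linearly independent.
\end{assumptionp}

Equivalently, the functions $f_e$ realise every Taylor polynomial of degree $D$ at that point, up to an additive constant.

\begin{example}[Directional statistics]\label{ex:tight}
On the sphere $\mathbb S^{d_x}$, the von Mises--Fisher family has $T(x)=x$ and the Bingham family has $T(x)=xx^\top-I/(d_x+1)$, with values in the traceless symmetric matrices. Both maps are immersions of constant norm. Both models are tight, since linear functions and Rayleigh quotients have no non-global local maxima on a sphere. The Bingham family has exactly $d_x(d_x+3)/2$ parameters. The matrix Bingham family on a Grassmannian is tight for the same reason.
\end{example}

\begin{example}[Random neural features]\label{ex:nn}
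Let $\X$ be a submanifold of a Euclidean space and $T_j(x)=\sigma(\langle w_j,x\rangle+b_j)$. Here $\sigma$ is real analytic and not a polynomial, such as $\tanh$ or Swish, and the $(w_j,b_j)$ are independent and have densities. Then \ref{ass:jet} holds almost surely as soon as
\[
d_\theta\geq\binom{d_x+D}{D}-1 .
\]
Indeed, near a point $o$ some $d_x$ ambient coordinates form a chart. The derivatives $\partial^\beta_x\sigma(\langle w,x\rangle+b)$ at $o$ are analytic in $(w,b)$. They are linearly independent functions, because for $w$ supported on those coordinates they equal $w^\beta\sigma^{(|\beta|)}(\langle w,o\rangle+b)$. The matrix $(\partial^\beta T_j(o))_{\beta,j}$ therefore has full rank almost surely. The same fact with a larger $D$ gives \ref{ass:basic}. For $d_x=2$ and $D=8$ the threshold is $44$.
\end{example}

\section{A Poisson inequality}\label{sec:poisson}

The solution of the frozen Poisson equation may grow exponentially in $\|\theta\|$. For large $\theta$ we replace the equation by an inequality. When $m$ is interior to the core, this inequality has a solution that depends only on the direction of $\theta$.

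\begin{lemma}[Bounded corrector]\label{lem:psi}
Let $m\in\intr\cK$. There exist $\gamma>0$, $R_0\geq1$ and a smooth function $\Psi$ on $\mathbb S^{d_\theta-1}\times\X$ such that
\[
\G^{Re}_x\Psi(e,x)\geq\langle e,m-T(x)\rangle+\gamma
\qquad\text{for all }R\geq R_0,\ \|e\|=1,\ x\in\X .
\]
\end{lemma}

\begin{proof}
Put $b=\langle e,m-T\rangle$, $v=\nabla f_e$ and $A=\nabla^2f_e$. Choose $\gamma$ so that $\cK$ contains the closed ball of radius $3\gamma$ about $m$. Then $b\leq-3\gamma$ at every weak peak of $f_e$.

Let $g:\R\to[0,\infty)$ be smooth and positive exactly on $(0,\infty)$. The positive semi-definite endomorphism $g(A)$ depends smoothly on $(e,x)$. Define
\[
q=\langle v,g(A)v\rangle,\qquad h=\Tr\bigl(A^2g(A)\bigr).
\]
The non-negative function $h+\|v\|^2$ vanishes exactly at weak peaks, so it is bounded away from zero on the compact set $\{b\geq-2\gamma\}$. Hence, for some $\Lambda>0$,
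\begin{equation}\label{eq:compact}
b+2\gamma\leq\Lambda\bigl(h+\|v\|^2\bigr)\qquad\text{everywhere}.
\end{equation}
Since $\nabla v=A$ and $Ag(A)\succeq0$, the product rule gives
\begin{equation}\label{eq:q}
\nabla q=2Ag(A)v+O(\|v\|^2),\qquad
\Delta q=2h+O(\|v\|),\qquad
\langle v,\nabla q\rangle\geq-C\|v\|^3 .
\end{equation}

To absorb the cubic term we use a logarithmic cut-off. For $\delta\in(0,1)$, take a smooth $\chi:[0,\infty)\to[0,1]$ that equals one near $0$, vanishes on $[\delta^2,\infty)$, and satisfies $|r\chi'(r)|+|r^2\chi''(r)|\leq\delta$. A sufficiently slowly varying function of $\log r$ has these properties. The function $\omega=\chi(\|v\|^2)$ is supported in $\{\|v\|\leq\delta\}$, and
\[
\|v\|\,\|\nabla\omega\|+\|v\|^2|\Delta\omega|\leq C\delta .
\]
Together with \eqref{eq:q} and $q\leq C\|v\|^2$, this yields
\[
\Delta(\omega q)\geq2\omega h-C\delta,\qquad
\|\nabla(\omega q)\|\leq C\delta,\qquad
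\langle v,\nabla(\omega q)\rangle\geq-C_1\delta\|v\|^2,
\]
with constants independent of $\delta$. Moreover, $\G^{Re}_xf_e\geq R\|v\|^2-C$. Thus
\[
\Psi=\Lambda\bigl(\omega q+(C_1+1)\delta f_e\bigr)
\quad\text{satisfies}\quad
\G^{Re}_x\Psi\geq\Lambda\bigl(2\omega h+\delta R\|v\|^2-C_2\delta\bigr),
\]
where $C_2$ is independent of $\delta$ and $R$. Fix $\delta$ with $\Lambda C_2\delta\leq\gamma$. On $\{\omega<1\}$ the norm $\|v\|$ is bounded away from zero, so for large $R$ we have $2\omega h+\delta R\|v\|^2\geq h+\|v\|^2$ everywhere. The claim now follows from \eqref{eq:compact}.
\end{proof}

We next join $\Psi$ to the usual corrector, which is then needed only on a fixed ball.

\begin{lemma}\label{lem:xi}
Let $m\in\intr\cK$ and $\theta_\star=0$. There exist $c\in(0,1]$, $C<\infty$ and $R_1\geq1$ with the following property. For every $\alpha\in(0,1]$, with $\ell(\theta)=\cosh(\alpha\|\theta\|)-1$, there is a smooth function $\Xi$ on $\R^{d_\theta}\times\X$ such that $\Xi(0,\cdot)=0$,
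\begin{equation}\label{eq:xi}
\langle\nabla\ell,m-T\rangle-\G^\theta_x\Xi\leq-c\alpha\ell\qquad\text{everywhere},
\end{equation}
and, for $\|\theta\|\geq R_1$,
\begin{equation}\label{eq:xibounds}
|\Xi|\leq C\alpha(1+\ell),\qquad
\|\nabla_\theta\Xi\|+|\Delta_\theta\Xi|\leq C\alpha\bigl(\alpha+\|\theta\|^{-1}\bigr)(1+\ell).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(\theta,\cdot)$ be the centred solution of $\G^\theta_x\Phi=p_\theta(T)-T$. By elliptic theory on a compact connected manifold, it exists and is smooth in $(\theta,x)$. Set $R_1=2R_0$. Let $\zeta(\theta)\in[0,1]$ be smooth, equal to one for $\|\theta\|\leq R_0$ and to zero for $\|\theta\|\geq R_1$. With $e=\theta/\|\theta\|$, define
\[
\Xi=\zeta\,\langle\nabla\ell,\Phi\rangle+(1-\zeta)\,\|\nabla\ell\|\,\Psi(e,\cdot).
\]
Since $\nabla\ell=\alpha\sinh(\alpha\|\theta\|)e$, differentiation gives \eqref{eq:xibounds}. By Lemma~\ref{lem:psi}, the left-hand side of \eqref{eq:xi} is at most
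\[
-\|\nabla\ell\|\bigl(\zeta\langle e,\nabla V(\theta)\rangle+(1-\zeta)\gamma\bigr)
\leq-c\,\|\nabla\ell\|\min\{\|\theta\|,1\},
\]
where we used $\nabla V(0)=0$ and $\nabla^2V\succ0$. Finally,
$\alpha\ell=\|\nabla\ell\|\tanh(\alpha\|\theta\|/2)\leq\|\nabla\ell\|\min\{\|\theta\|,1\}$.
\end{proof}

\section{Uniform-in-time error bound}\label{sec:error}

The corrector $\Xi$ provides a Lyapunov function for the joint system at any time-scale ratio. A second corrector, depending on pairs of particles, then gives the factor $1/N$ in the error.

\begin{theorem}[Stability and uniform-in-time error]\label{thm:stable}
Let $m\in\intr\cK$, and fix $H$ and any $\bar\varepsilon>0$. There exist $\alpha,\rho,\varepsilon_0>0$ and $C<\infty$ such that, with $\mathcal W(\theta)=\exp(\alpha\|H^{-1/2}(\theta-\theta_\star)\|)$, the following hold for all $N\geq1$, $\tau\in[0,1]$, $t\geq0$ and all initial states.
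\begin{enumerate}
\item[(a)] If $\varepsilon\leq\bar\varepsilon$, then \eqref{eq:sde} has an invariant probability measure, and
\[
\mathbb E\,\mathcal W(\theta_t)\leq Ce^{-\rho t}\mathcal W(\theta_0)+C .
\]
\item[(b)] If $\varepsilon\leq\varepsilon_0$, then
\[
\mathbb E\|\theta_t-\theta_\star\|^2\leq Ce^{-\rho t}\mathcal W(\theta_0)+C\Bigl(\tau+\frac\varepsilon N+\varepsilon^2\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $H=I$. After replacing $U$ by $U-f_{\theta_\star}$ and $\theta$ by $\theta-\theta_\star$, we may also take $\theta_\star=0$. Let $F=\ell-\varepsilon\overline\Xi$. By \eqref{eq:xi} and $\Delta\ell\leq d_\theta\alpha^2(1+\ell)$,
\begin{equation}\label{eq:drift}
\G_\varepsilon F\leq-c\alpha\ell+\tau d_\theta\alpha^2(1+\ell)
+\varepsilon\langle\nabla_\theta\overline\Xi,\overline T-m\rangle-\varepsilon\tau\Delta_\theta\overline\Xi .
\end{equation}

(a) For $\|\theta\|\geq R_1$, \eqref{eq:xibounds} bounds the last three terms by $C'\alpha(\alpha+\|\theta\|^{-1})(1+\ell)$, and bounds $|F-\ell|$ by $C'\alpha(1+\ell)$. Here $C'\geq d_\theta$ depends on $\bar\varepsilon$ but not on $\alpha$. Fix $\alpha\leq c/(4C')$, on which constants may now depend. All terms are bounded on bounded sets of $\theta$, uniformly in $N$, so
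\[
\G_\varepsilon F\leq-\tfrac12c\alpha\ell+C,\qquad|F-\ell|\leq\tfrac12\ell+C .
\]
Hence $\G_\varepsilon F\leq-\rho F+C$ with $\rho=c\alpha/3$. As $F$ is bounded below, It\^o's formula, localisation and Fatou's lemma give $\mathbb EF(\theta_t,Z_t)\leq e^{-\rho t}F(\theta_0,Z_0)+C$. This is the moment bound. The Krylov--Bogolyubov theorem then gives an invariant measure.

(b) Define $k(x,y)=\langle\nabla_\theta\Xi(0,x),T(y)-m\rangle$. Since $p_0(T)=m$, this function is centred under $p_0\otimes p_0$. There is therefore a smooth $\Upsilon$ on $\X^2$ with $(\G^0_x+\G^0_y)\Upsilon=k$. Only $N$ of the $N^2$ pairs are diagonal, so
\[
\Bigl|\sum_{i}\G^\theta_{x^i}\overline\Upsilon-\overline k\Bigr|\leq C\bigl(N^{-1}+\|\theta\|\bigr).
\]
Smoothness of $\Xi$, together with $\Xi(0,\cdot)=0$ and \eqref{eq:xibounds}, gives
\[
\bigl|\langle\nabla_\theta\overline\Xi,\overline T-m\rangle-\overline k\bigr|+|\overline\Xi|\leq C(\|\theta\|+\ell),\qquad
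|\Delta_\theta\overline\Xi|\leq C(1+\ell).
\]
For $\widetilde F=F-\varepsilon^2\overline\Upsilon$ the two terms $\varepsilon\overline k$ cancel, and \eqref{eq:drift} yields
\[
\G_\varepsilon\widetilde F\leq-\tfrac34c\alpha\ell+C\tau+C\varepsilon\bigl(\|\theta\|+\ell+N^{-1}\bigr).
\]
Now $\|\theta\|^2\leq2\ell/\alpha^2$. For small $\varepsilon$, Young's inequality therefore gives
\[
\G_\varepsilon\widetilde F\leq-\tfrac12c\alpha\ell+C\Bigl(\tau+\frac\varepsilon N+\varepsilon^2\Bigr),\qquad
|\widetilde F-\ell|\leq\tfrac12\ell+C\varepsilon^2 .
\]
We conclude as in (a).
\end{proof}

\begin{remark}
By Jensen's inequality, (a) implies $\sup_t\mathbb E\|\theta_t\|^q\leq C_q(1+\|\theta_0\|^q)$ for every $q\geq1$. If $\tau>0$, the diffusion is elliptic, and the drift inequality for $F$ also gives exponential ergodicity \cite{DMT}. These are the joint moment and ergodicity properties assumed in \cite{VAD}. For $\tau=1/N$, part (b) gives a root-mean-square error of order $\varepsilon+N^{-1/2}$, with a constant independent of $N$.
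\end{remark}

\section{Almost sure divergence}\label{sec:divergence}

We now show that a single trap makes the whole process transient. Two things must be controlled together: the particles must stay in their wells, and $\theta$ must keep the direction that creates those wells.

\begin{theorem}[Divergence]\label{thm:diverge}
Suppose that $(m,H)$ has a trap of size $N$. Then, for every $\varepsilon>0$, every $\tau\in[0,1]$ and every initial state, the system \eqref{eq:sde} with $N$ particles satisfies $\|\theta_t\|\to\infty$ almost surely. In particular, it has no invariant probability measure.
\end{theorem}

\begin{proof}
Take $H=I$, let $x_i$ and $e\neq0$ be as in \eqref{eq:trap}, and let $L$ be the diameter of $T(\X)$. Choose $r,\kappa>0$ and $a\in(0,\|e\|/2)$ so that $\nabla^2f_{e'}\preceq-\kappa I$ on the closed geodesic balls $B_i=B(x_i,r)$ whenever $\|e'-e\|\leq a$. Taylor's formula along the radial geodesics gives, for such $e'$ and $x\in B_i$,
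\begin{equation}\label{eq:concave}
f_e(x_i)-f_e(x)\geq\frac\kappa2\operatorname{dist}(x,x_i)^2,\qquad
f_{e'}(x_i)-f_{e'}(x)\leq\frac{\|\nabla f_{e'}(x)\|^2}{2\kappa}.
\end{equation}
Decrease $a$, and then choose $\delta\in(0,a/2)$, so that
\[
\delta+aL<\kappa r^2/2,\qquad(1+L)\delta\leq a^2/8 .
\]
For $s_0\geq1$ write $s=s_0+t$, and set
\[
w_t=\theta_t-se,\qquad Y^i_t=\langle\theta_t,T(x_i)-T(X^i_t)\rangle .
\]
Let $\mathcal O(s_0)$ be the open set of initial states for which $\|w_0\|<as_0/4$, and $X^i_0\in\intr B_i$ and $Y^i_0<\delta s_0/2$ for all $i$. Start in $\mathcal O(s_0)$, and let $\sigma$ be the first time at which one of the following holds:
\[
\text{(i) }X^i_t\in\partial B_i\text{ for some }i;\quad
\text{(ii) }\|w_t\|=as;\quad
\text{(iii) }Y^i_t=\delta s\text{ for some }i;\quad
\text{(iv) }\sqrt{2\tau}\|W^0_t\|=\delta s .
\]
On $\{\sigma=\infty\}$ we have $\|\theta_t\|\geq s\|e\|/2$ for all $t$.

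\emph{Step 1: (i) and (ii) cannot hold at time $\sigma$.}
For $t\leq\sigma$ we have
\begin{equation}\label{eq:Yw}
Y^i_t=s\bigl(f_e(x_i)-f_e(X^i_t)\bigr)+\langle w_t,T(x_i)-T(X^i_t)\rangle .
\end{equation}
By \eqref{eq:concave}, $\frac\kappa2\operatorname{dist}(X^i_t,x_i)^2\leq\delta+aL$, which excludes (i).

The first term on the right of \eqref{eq:Yw} is non-negative, so the second is at most $\delta s$. By \eqref{eq:trap}, the process $\widetilde w_t=w_t-\sqrt{2\tau}W^0_t$ has derivative $N^{-1}\sum_i(T(x_i)-T(X^i_t))$. Therefore
\[
\frac{\md}{\md t}\|\widetilde w_t\|^2\leq2(1+L)\delta s,\qquad
\|\widetilde w_t\|^2\leq\frac{a^2s_0^2}{16}+(1+L)\delta s^2\leq\frac{a^2s^2}4 .
\]
Thus $\|w_t\|\leq(a/2+\delta)s<as$, which excludes (ii).

\emph{Step 2: (iii) and (iv) are unlikely.}
Regard $Y=Y^i$ as a function of $(\theta,x^i)$. Before time $\sigma$ we have $\|\theta\|\leq Cs$, and \eqref{eq:concave} with $e'=\theta/s$ gives $\|\nabla f_\theta\|^2\geq2\kappa sY$. Hence
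\[
\G^\theta_xe^{Y/2}
=e^{Y/2}\Bigl(-\tfrac14\|\nabla f_\theta\|^2-\tfrac12\Delta f_\theta+\tfrac12\langle\nabla U,\nabla f_\theta\rangle\Bigr)
\leq s\,e^{Y/2}\Bigl(C-\frac{\kappa Y}2\Bigr).
\]
The $\theta$-part of the generator contributes at most $Ce^{Y/2}$. For any constant $C'$, the function $y\mapsto e^{y/2}(C'-\kappa y/2)$ is bounded above on $\R$. It follows that $\G_\varepsilon e^{Y/2}\leq Cs/\varepsilon$, with $C$ uniform over bounded ranges of $\varepsilon$. Optional stopping for $e^{(Y^i_t-\delta s)/2}$ then gives
\begin{equation}\label{eq:escape}
\mathbb P\bigl(\sigma<\infty,\ Y^i_\sigma=\delta(s_0+\sigma)\bigr)
\leq e^{-\delta s_0/4}+\int_{s_0}^\infty\frac{Cs}{\varepsilon}e^{-\delta s/2}\,\md s .
\end{equation}
This tends to zero as $s_0\to\infty$. So does the probability that (iv) ever holds, because $W^0_t/t\to0$ almost surely. For all large $s_0$, therefore, $\|\theta_t\|\to\infty$ with probability at least $1/2$ from every state in $\mathcal O(s_0)$.

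\emph{Step 3: the trap is accessible.}
Fix $R$ and an initial state with $\|\theta_0\|\leq R$. Consider a continuous path that moves each particle to its point $x_i$ in unit time and then holds it there. Suppose that on $[0,s_0]$ the particles stay within distance $\eta$ of this path and $\|W^0_t\|\leq1$. Then
\[
\|\theta_{s_0}-s_0e\|\leq R+C+C\eta s_0,\qquad
\langle\theta_{s_0},T(x_i)-T(X^i_{s_0})\rangle\leq C\eta\|\theta_{s_0}\| .
\]
For $\eta$ small and $s_0=s_0(R)$ large, the state at time $s_0$ lies in $\mathcal O(s_0)$.

This event has positive probability. Indeed, given $W^0$ the particle drifts are bounded on $[0,s_0]$, so by Girsanov's theorem the law of the particles is equivalent to that of independent Brownian motions. By the Feller property, the probability of being in the open set $\mathcal O(s_0)$ at time $s_0$ is lower semicontinuous in the initial state. Compactness now gives $p_R>0$ such that $\mathbb P(\|\theta_t\|\to\infty)\geq p_R$ whenever $\|\theta_0\|\leq R$.

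\emph{Step 4: conclusion.}
From an arbitrary initial state, let $\sigma_k=\inf\{t\geq k:\|\theta_t\|\leq R\}$ and $A_R=\bigcap_k\{\sigma_k<\infty\}$. The strong Markov property gives $\mathbb P(A_R)\leq(1-p_R)\mathbb P(\sigma_k<\infty)$. Letting $k\to\infty$ shows that $\mathbb P(A_R)=0$ for every $R$.
\end{proof}

Traps survive small changes of the data and of the basis, and they persist for large particle numbers.

\begin{lemma}\label{lem:open}
Suppose that $(m_0,H_0)$ has a trap of size $n$. There exist a neighbourhood of $(m_0,H_0)$ and an integer $N_0$ such that every pair in the neighbourhood has a trap of every size $N\geq N_0$. If $n=1$, one may take $N_0=1$.
\end{lemma}

\begin{proof}
Let $e_0$ be the vector in \eqref{eq:trap}. By the implicit function theorem, each $x_i$ extends to a peak $x_i(e)$ of $f_e$ for $e$ near $e_0$. The Jacobian of $e\mapsto T(x_i(e))$ is $J_i=\md T\,(-\nabla^2f_e)^{-1}\md T^\top\succeq0$. Consider the equation
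\[
e-H\Bigl(m-\sum_{i=1}^n\lambda_iT(x_i(e))\Bigr)=0,
\]
which holds at $e_0,m_0,H_0$ and $\lambda_i=1/n$. Its derivative in $e$ is $I+H\sum_i\lambda_iJ_i$. This is invertible, because $H\sum_i\lambda_iJ_i$ is similar to a positive semi-definite matrix. The equation can thus be solved for all nearby $(m,H,\lambda)$. For large $N$, choose a nearby probability vector $\lambda$ with entries in $N^{-1}\mathbb N$, and repeat $x_i(e)$ exactly $N\lambda_i$ times. For $n=1$ the choice $\lambda_1=1$ works for every $N$.
\end{proof}

\begin{remark}[Failure of UiT averaging]\label{rem:failure}
Let $m\in\intr\cC$ in Theorem~\ref{thm:diverge}. Choose $\phi\in C_c^\infty(\R^{d_\theta};[0,1])$ with integral at least $1/2$ under the limit law of the averaged process. Then
\[
\lim_{t\to\infty}\bigl|\mathbb E\phi(\theta_t)-\mathbb E\phi(\theta^{\mathrm{av}}_t)\bigr|\geq\tfrac12\qquad\text{for every }\varepsilon>0 .
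\]
\end{remark}

\begin{remark}
Steps 1 and 2 are local. On $\X=\R^{d_x}$, a trap therefore still produces linear growth with positive probability from an open set of initial states, which rules out uniform moment bounds. Also, the integral in \eqref{eq:escape} remains small if $\varepsilon$ decreases polynomially with time. Such a schedule, the analogue of a decaying learning rate, thus leaves a positive probability of divergence.
\end{remark}

\section{Classification of stable models}\label{sec:class}

Theorems~\ref{thm:stable} and \ref{thm:diverge} are complementary, because a peak lying below the data becomes a trap in a suitable basis.

\begin{lemma}\label{lem:basis}
If $x$ is a peak of $f_e$ and $\langle e,m\rangle>f_e(x)$, then $x$ is a trap of size one for $(m,H)$, for some $H$.
\end{lemma}

\begin{proof}
Put $u=m-T(x)$, so that $\langle e,u\rangle>0$. The matrix
\[
H=\frac{ee^\top}{\langle e,u\rangle}+I-\frac{uu^\top}{\|u\|^2}
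\]
is positive definite and satisfies $Hu=e$.
\end{proof}

We say that $(m,H)$ is \emph{divergent} if $\|\theta_t\|\to\infty$ almost surely for all $\varepsilon$, $N$, $\tau$ and all initial states.

\begin{theorem}[Classification]\label{thm:class}
Suppose that Assumption~\ref{ass:peak} holds. For every $m\notin\cK$ there is an $H$ such that all pairs near $(m,H)$ are divergent. Moreover, the following are equivalent.
\begin{enumerate}
\item[(i)] The model is tight.
\item[(ii)] $\cK=\cC$.
\item[(iii)] The conclusions of Theorem~\ref{thm:stable} hold for every $m\in\intr\cC$ and every $H$.
\item[(iv)] For every finite data set that has an MLE, and every $H$, the system \eqref{eq:sde} has an invariant probability measure for at least one choice of $(\varepsilon,N,\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $x$ choose $e_x$ such that $x$ is a peak of $f_{e_x}$. If $x$ is a weak peak of $f_e$, then it is a peak of $f_{e+se_x}$ for every $s>0$.

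If $m\notin\cK$, then $\langle e,m\rangle>f_e(x)$ for some weak peak $x$ of some $f_e$. The strict inequality persists for $e+se_x$ with $s$ small. Lemmas~\ref{lem:basis} and \ref{lem:open} and Theorem~\ref{thm:diverge} give the first assertion.

Assume (i). A weak peak $x$ of $f_e$ maximises $f_{e+se_x}$ globally for all $s>0$, and hence maximises $f_e$. This gives (ii). Theorem~\ref{thm:stable} shows that (ii) implies (iii), and (iii) contains (iv).

If (i) fails, some $f_e$ has a local maximum $x$ with $f_e(x)<\max f_e$. Then some $m\in\intr\cC$ satisfies $\langle e,m\rangle>f_e(x)$, so $m\notin\cK$. By the first assertion and the density of empirical means, (iv) fails.
\end{proof}

Thus, under \ref{ass:peak} and off the Lebesgue-null set $\partial\cK$, PCD is stable in every basis if and only if $m\in\cK$. Kuiper's osculating-space argument \cite{Kuiper,CR} now limits the size of a stable model.

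\begin{theorem}[Parameter barrier]\label{thm:barrier}
Suppose that some $f_e$ has a peak and that $d_\theta>d_x(d_x+3)/2$. Then, for every $m$ outside a proper affine subspace, there is an $H$ such that all pairs near $(m,H)$ are divergent. Consequently, a tight model satisfying \ref{ass:peak} has $d_\theta\leq d_x(d_x+3)/2$, and equality is attained in every dimension.
\end{theorem}

\begin{proof}
Let $x$ be a peak of $f_e$. Let $\mathcal S$ be the span of the first and second partial derivatives of $T$ at $x$, so that $\dim\mathcal S\leq d_x+d_x(d_x+1)/2<d_\theta$. If $m\notin T(x)+\mathcal S$, choose $e'\perp\mathcal S$ with $\langle e',m-T(x)\rangle>0$. Then $x$ is a peak of $f_{e+se'}$ for every $s$, and $\langle e+se',m-T(x)\rangle>0$ for large $s$. Apply Lemmas~\ref{lem:basis} and \ref{lem:open} and Theorem~\ref{thm:diverge}. The last statement follows from Theorem~\ref{thm:class} and the Bingham family of Example~\ref{ex:tight}.
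\end{proof}

\section{Expressive models}\label{sec:expressive}

Theorem~\ref{thm:barrier} leaves open that a large model could be stable for all data in a well-chosen basis. We now exclude this for models satisfying \ref{ass:jet}. We first construct a polynomial whose peaks cannot all be double zeros of another polynomial of the same degree. The low-order moments of particles placed at those peaks can then be perturbed in every direction, and we use this freedom to choose the data.

\begin{lemma}\label{lem:poly}
Let $D=8$ and $n\geq2$, or $D=4$ and $n\geq4$. There is a polynomial $g$ of degree $D$ on $\R^n$, with peaks $y_1,\dots,y_J$, such that no non-zero polynomial $P$ of degree at most $D$ satisfies $P(y_i)=0$ and $\nabla P(y_i)=0$ for all $i$.
\end{lemma}

\begin{proof}
Put $k=D/2$. With indices taken modulo $n$, define
\[
q(s)=\prod_{j=1}^4(s-j),\quad G=\sum_{i=1}^nx_ix_{i+1}^2\quad(D=8);\qquad
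q(s)=s^2-1,\quad G=\sum_{i<j<l}x_ix_jx_l\quad(D=4).
\]
Let $\Gamma$ be the grid of points all of whose coordinates are roots of $q$, and let
\[
g_\delta=-\frac12\sum_{i=1}^nq(x_i)^2+\delta G .
\]
Each $y\in\Gamma$ is a peak of $g_0$. For small $\delta$ it therefore extends smoothly to a peak of $g_\delta$,
\[
y^\delta=y+\delta v(y)+O(\delta^2),\qquad v_j(y)=\frac{\partial_jG(y)}{q'(y_j)^2}.
\]
On polynomials of degree at most $D$, consider the linear map $\mathcal L_\delta P=(P(y^\delta),\nabla P(y^\delta))_{y\in\Gamma}$. It suffices to show that $\mathcal L_\delta$ is injective for all small $\delta>0$.

Suppose not. Along a sequence $\delta\to0$ there are then $P_\delta\in\ker\mathcal L_\delta$ of unit norm. Since $\mathcal L_0P_\delta=O(\delta)$, we can write $P_\delta=Q_\delta+\delta R_\delta$ with $Q_\delta\in\ker\mathcal L_0$ and $R_\delta$ bounded. Pass to limits $Q\neq0$ and $R$ along a subsequence. Dividing $\mathcal L_\delta P_\delta=0$ by $\delta$, we obtain
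\begin{equation}\label{eq:QR}
Q=0,\qquad\nabla Q=0,\qquad R=0,\qquad\nabla R=-(\nabla^2Q)\,v\qquad\text{on }\Gamma .
\end{equation}

Call a polynomial \emph{reduced} if it has degree less than $k$ in each variable. Every function on $\Gamma$ is the restriction of exactly one reduced polynomial. By repeated division by the $q(x_i)$, a polynomial of degree at most $2k$ can be written as
\[
r_0+\sum_ir_i\,q(x_i)+\frac12\sum_{i,j}B_{ij}\,q(x_i)q(x_j),
\]
where $r_0,\dots,r_n$ are reduced, $\deg r_i\leq k$ for $i\geq1$, and $B$ is a constant symmetric matrix. On $\Gamma$ its value is $r_0$. If $r_0=0$, its $i$th derivative on $\Gamma$ is $r_i\,q'(x_i)$.

By \eqref{eq:QR}, all the $r_i$ of $Q$ vanish, so its matrix $B$ is non-zero and $\partial_i\partial_jQ=B_{ij}q'(x_i)q'(x_j)$ on $\Gamma$. The coefficients of $R$ then satisfy $r_0=0$ and
\begin{equation}\label{eq:ri}
r_i=-\sum_jB_{ij}\frac{\partial_jG}{q'(x_j)}\qquad\text{on }\Gamma,\quad i=1,\dots,n.
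\end{equation}
The reduced form of the right-hand side must therefore have degree at most $k$.

Let $D=8$. By Lagrange interpolation, the reduced form of $1/q'(s)$ is a cubic with leading coefficient $\lambda=\sum_{q(s)=0}q'(s)^{-2}>0$. Since $\partial_jG=x_{j+1}^2+2x_{j-1}x_j$, the reduced form of $\partial_jG/q'(x_j)$ is $\lambda x_j^3x_{j+1}^2$ plus terms of degree at most four. These $n$ monomials of degree five are distinct, so \eqref{eq:ri} forces $B=0$.

Let $D=4$. Then $1/q'(s)=s/2$ at both roots, and the coefficient of $x_ax_bx_c$ in \eqref{eq:ri} is $-(B_{ia}+B_{ib}+B_{ic})/2$. This must vanish for all distinct $a,b,c$. As $n\geq4$, we again get $B=0$. In both cases we have a contradiction.
\end{proof}

We now place a small copy of this configuration in $\X$.

\begin{theorem}[Divergence in every basis]\label{thm:expressive}
Suppose that Assumption~\ref{ass:jet} holds with $D=8$ and $d_x\geq2$, or with $D=4$ and $d_x\geq4$. For every $H$ there exist a non-empty open set $\mathcal U\subset\intr\cC$ and an integer $N_0$ such that
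\[
\|\theta_t\|\longrightarrow\infty\quad\text{almost surely}
\]
for all $m\in\mathcal U$, $N\geq N_0$, $\varepsilon>0$, $\tau\in[0,1]$ and all initial states.
\end{theorem}

\begin{proof}
Take $H=I$. Since $\intr\cC$ is dense in $\cC$, Lemma~\ref{lem:open} and Theorem~\ref{thm:diverge} reduce the claim to finding one $m\in\cC$ that has a trap.

Work in a chart centred at the point given by \ref{ass:jet}. Multi-indices range over $1\leq|\beta|\leq D$, and $t_\beta=\partial^\beta T(0)/\beta!$. As $r\to0$,
\begin{equation}\label{eq:taylor}
T(ry)=T(0)+\sum_\beta r^{|\beta|}y^\beta t_\beta+O(r^{D+1}),
\end{equation}
where the remainder is measured in $C^2$ on bounded sets of $y$. Let $g$ and $y_1,\dots,y_J$ be as in Lemma~\ref{lem:poly} with $n=d_x$. After subtracting a constant, $g(y)=\sum_\beta g_\beta y^\beta$.

\emph{Step 1: the moments can be perturbed freely.}
Let $\mu(y)=(y^\beta)_\beta$ and $b_0=J^{-1}\sum_i\mu(y_i)$. We claim that $b_0$ is interior to the convex hull of $\mu(\R^{d_x})$. Otherwise a supporting hyperplane gives a non-zero polynomial $P\geq0$ of degree at most $D$ with $\sum_iP(y_i)=0$. Each $y_i$ is then a zero of $P$ and of $\nabla P$, contrary to Lemma~\ref{lem:poly}.

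Choose a simplex in this convex hull with $b_0$ in its interior, and write each vertex as a finite convex combination of points $\mu(u)$. We obtain finitely many points $u_l\in\R^{d_x}$, a radius $\eta>0$, and probability weights $\lambda_l(b)$, continuous in $b$, such that
\[
\sum_l\lambda_l(b)\,\mu(u_l)=b\qquad\text{whenever }\|b-b_0\|\leq2\eta .
\]
Choose closed balls $B_i$ centred at $y_i$ on which $\nabla^2g\prec0$. Take them so small that $b(y')=J^{-1}\sum_i\mu(y'_i)$ is within $\eta$ of $b_0$ for all $y'\in\prod_iB_i$.

Let $\mathcal B$ be the compact convex set of pairs $(a,y')$ with $a=(a_\beta)_\beta$, $\|a\|\leq\eta$ and $y'\in\prod_iB_i$. For small $r\in(0,1)$ and $(a,y')\in\mathcal B$, define
\[
m(a,y')=\sum_l\lambda_l\bigl(b(y')+a\bigr)\,T(ru_l)\in\cC .
\]
By \eqref{eq:taylor},
\begin{equation}\label{eq:mismatch}
m(a,y')-\frac1J\sum_iT(ry'_i)=\sum_\beta r^{|\beta|}a_\beta t_\beta+\xi(a,y'),
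\end{equation}
where $\xi$ is continuous and $\|\xi\|\leq Cr^{D+1}$ on $\mathcal B$.

\emph{Step 2: a continuous self-map of $\mathcal B$.}
Let $\kappa\in(0,1)$. The Gram matrix of the $t_\beta$ is invertible by \ref{ass:jet}. Given $(a,y')\in\mathcal B$, there is therefore a unique $\tilde a$, depending continuously on $(a,y')$, such that
\[
\tilde e=\sum_\beta r^{|\beta|}\tilde a_\beta t_\beta+\xi(a,y')
\qquad\text{satisfies}\qquad
\langle\tilde e,t_\beta\rangle=\kappa r^{2D-|\beta|}g_\beta\quad\text{for all }\beta .
\]
Solving this linear system gives $r^{|\beta|}|\tilde a_\beta|\leq C(\kappa r^D+r^{D+1})$, with $C$ independent of $\kappa$, $r$ and $(a,y')$. As $|\beta|\leq D$, it follows that
\[
\|\tilde a\|\leq C(\kappa+r),\qquad\|\tilde e\|\leq Cr^D .
\]
Fix $\kappa$ so that $\|\tilde a\|\leq\eta$ for all small $r$. By \eqref{eq:taylor},
\[
\frac{f_{\tilde e}(ry)-f_{\tilde e}(0)}{\kappa r^{2D}}=g(y)+O(r/\kappa)
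\]
in $C^2(\bigcup_iB_i)$, uniformly over $\mathcal B$. Fix $r$ so small that this function has negative definite Hessian on each $B_i$ and attains its maximum over $B_i$ at an interior point $\tilde y_i$. The maximiser is unique, so it depends continuously on $\tilde e$, and $r\tilde y_i$ is a peak of $f_{\tilde e}$.

\emph{Step 3: conclusion.}
By Brouwer's theorem, the map $(a,y')\mapsto(\tilde a,\tilde y)$ has a fixed point in $\mathcal B$. At this point \eqref{eq:mismatch} reads
\[
\tilde e=m(a,y')-\frac1J\sum_iT(ry'_i),
\]
and every $ry'_i$ is a peak of $f_{\tilde e}$. Hence $(ry'_1,\dots,ry'_J)$ is a trap for $m(a,y')$.
\end{proof}

\begin{remark}
Misspecification plays no role. The set $\mathcal U$ is the image of an open set of parameters under $\theta\mapsto p_\theta(T)$. For independent samples from any of these models, the data mean lies in $\mathcal U$ with probability tending to one as $M\to\infty$.
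\end{remark}

\begin{remark}
The open set $\mathcal U$ cannot be replaced by all of $\intr\cC$. Take $U=0$, $H=I$, $\tau=0$, $m=0$, and features satisfying $\Delta T_j=-\lambda_jT_j$ with $\lambda_j>0$. As for the self-repelling diffusions of \cite{BG}, substitution in the Fokker--Planck equation shows that the density proportional to $\exp(-N\sum_j\lambda_j\theta_j^2/2\varepsilon)$ on $\R^{d_\theta}\times\X^N$ is invariant. Applied to the von Mises--Fisher family, this also shows that the term $\varepsilon/N$ in Theorem~\ref{thm:stable} is sharp.
\end{remark}

\section{Discussion}

For energies that are linear in the parameter, we have identified where UiT bounds for Langevin PCD can hold. They require neither log-concavity nor an assumption on the joint process, and stability requires no separation of time scales. What matters is the position of the data mean relative to the local maxima of the features. A guarantee for all data and all bases is confined to tight models, which are no larger than a Gaussian family. For the expressive models of Theorem~\ref{thm:expressive}, no basis gives a guarantee for all data and all particle numbers.

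A trap is in particular a strict local minimiser of $z\mapsto\|H^{1/2}(m-\overline T(z))\|^2$, a squared maximum mean discrepancy. Spurious minima of such objectives are studied in \cite{Arbel,Becker}, and their absence for the singular Coulomb kernel is proved in \cite{BV}. Theorem~\ref{thm:diverge} shows that thermal noise does not remove traps in PCD, because learning deepens them faster than the particles can escape.

Our results concern the continuous-time system without weight decay or projection, and they do not cover trained hidden layers. The constants in Theorem~\ref{thm:stable} are not explicit. The case $m\in\partial\cK$ is undecided, as is the one-dimensional analogue of Theorem~\ref{thm:expressive}. Finally, the data constructed in that theorem are highly concentrated, and the time needed to reach a trap may be very long. For expressive models, the natural replacement for a UiT bound is therefore an estimate of this time.

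\begin{thebibliography}{99}

\bibitem{AMP} C.~Andrieu, \'E.~Moulines and P.~Priouret. Stability of stochastic approximation under verifiable conditions. \emph{SIAM J. Control Optim.}, 44, 2005.

\bibitem{ATV} C.~Andrieu, V.~B.~Tadi\'c and M.~Vihola. On the stability of some controlled Markov chains and its applications to stochastic approximation with Markovian dynamic. \emph{Ann. Appl. Probab.}, 25, 2015.

\bibitem{Arbel} M.~Arbel, A.~Korba, A.~Salim and A.~Gretton. Maximum mean discrepancy gradient flow. In \emph{NeurIPS}, 2019.

\bibitem{Becker} E.~Becker, P.~Pandit, S.~Rangan and A.~K.~Fletcher. Instability and local minima in GAN training with kernel discriminators. In \emph{NeurIPS}, 2022.

\bibitem{BG} M.~Bena\"im and C.-E.~Gauthier. Self-repelling diffusions on a Riemannian manifold. \emph{Probab. Theory Related Fields}, 169, 2017.

\bibitem{BV} S.~Boufad\`ene and F.-X.~Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800, 2023.

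\bibitem{Brown} L.~D.~Brown. \emph{Fundamentals of Statistical Exponential Families}. Institute of Mathematical Statistics, 1986.

\bibitem{CR} T.~E.~Cecil and P.~J.~Ryan. \emph{Tight and Taut Immersions of Manifolds}. Pitman, 1985.

\bibitem{Chamon} L.~F.~O.~Chamon, M.~R.~Karimi and A.~Korba. Constrained sampling with primal-dual Langevin Monte Carlo. In \emph{NeurIPS}, 2024.

\bibitem{Crisan} D.~Crisan, P.~Dobson, B.~Goddard, M.~Ottobre and I.~Souttar. Poisson equations with locally-Lipschitz coefficients and uniform in time averaging for stochastic differential equations via strong exponential stability. arXiv preprint, 2022.

\bibitem{SOUL} V.~De Bortoli, A.~Durmus, M.~Pereyra and A.~F.~Vidal. Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. \emph{Stat. Comput.}, 31, 2021.

\bibitem{DMT} D.~Down, S.~P.~Meyn and R.~L.~Tweedie. Exponential and uniform ergodicity of Markov processes. \emph{Ann. Probab.}, 23, 1995.

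\bibitem{Gelfand} A.~Gelfand, Y.~Chen, L.~van der Maaten and M.~Welling. On herding and the perceptron cycling theorem. In \emph{NeurIPS}, 2010.

\bibitem{Kuiper} N.~H.~Kuiper. Minimal total absolute curvature for immersions. \emph{Invent. Math.}, 10, 1970.

\bibitem{LE} M.~B.~Li and M.~A.~Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. \emph{Bernoulli}, 29, 2023.

\bibitem{MS} G.~Menz and A.~Schlichting. Poincar\'e and logarithmic Sobolev inequalities by decomposition of the energy landscape. \emph{Ann. Probab.}, 42, 2014.

\bibitem{PV} \'E.~Pardoux and A.~Yu.~Veretennikov. On the Poisson equation and diffusion approximation. I. \emph{Ann. Probab.}, 29, 2001.

\bibitem{Suleymanoglu} G.~C.~S\"uleymano\u{g}lu. Thermodynamic regulation of finite-time Gibbs training in energy-based models: a restricted Boltzmann machine study. arXiv:2603.02525, 2026.

\bibitem{Tieleman} T.~Tieleman. Training restricted Boltzmann machines using approximations to the likelihood gradient. In \emph{ICML}, 2008.

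\bibitem{VAD} P.~F.~Valsecchi Oliva, \"O.~D.~Akyildiz and A.~Duncan. Uniform-in-time convergence bounds for Persistent Contrastive Divergence algorithms. arXiv:2510.01944, 2025.

\bibitem{Welling} M.~Welling. Herding dynamical weights to learn. In \emph{ICML}, 2009.

\bibitem{Younes88} L.~Younes. Estimation and annealing for Gibbsian fields. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 24, 1988.

\bibitem{Younes99} L.~Younes. On the convergence of Markovian stochastic algorithms with rapidly decreasing ergodicity rates. \emph{Stochastics Stochastics Rep.}, 65, 1999.

\end{thebibliography}

\end{document}
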